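# The Price of Certified Compactness in Neural PDE Solvers: A Log-Log Criterion and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for residual-trained networks require the approximations to stay in a compact set, which is checked through a computable Lipschitz bound. For extreme learning machines, Mukherjee, Fitzsimmons, Del Rey Fernández and Liu use the bound $\|\beta\|\|W\|$. They observe that it is stable as the width grows and ask for a rigorous characterization.

We give one for tanh features with symmetric unimodal weights $w$. All analytic solutions can be approximated with this quantity bounded if and only if $w$ has finite variance and
$$\int_1^\infty \log\log\frac{e}{\mathbb P(|w|>t)}\,\frac{dt}{t^2}<\infty .$$
Otherwise the standard Poisson, heat and wave examples have a positive error floor under every budget. For Gaussian weights and a large fixed budget, the best error on these examples at width $m$ is $\exp(-\exp(\Theta(\sqrt{\log m})))$. We also show that the layerwise $\ell_\infty$ Lipschitz bound creates an error floor for trained tanh networks, uniformly in width and depth.

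## 1 Introduction

A neural PDE solver is trained on finitely many residual values, so a structural assumption is needed before a small loss says anything about the solution. Mukherjee et al. [1] identify compactness as that assumption. Their Theorems 1 and 2 add the penalty $\max\{0,L(f)-L_{\max}\}$ to the loss, where $L(f)$ is any upper bound on the Lipschitz constant, and conclude that a vanishing loss forces convergence.

A crude $L$ is enough for that implication, but it may prevent the loss from vanishing. Appendix B of [1] supplies two choices: composition of layerwise $\ell_\infty$ estimates, and the product $\|\beta\|\|W\|$ for extreme learning machines (ELMs). The latter stays bounded in a heat-equation experiment, and Appendix B.1 leaves its behaviour as an open problem. This leads to our question: how accurate can a solver be while its Lipschitz certificate stays bounded?

Our contributions are the following.

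1. We characterize the weight distributions for which a bounded ELM certificate is compatible with convergence (Theorem 1).
2. We bound the best error from both sides. For Gaussian and Laplace weights, the bounds determine $\log\log(1/\text{error})$ up to constant factors (Theorem 2).
3. We prove that the layerwise certificate excludes the Poisson, heat and wave solutions of [1] for every $L_{\max}$, width and depth (Theorem 3).

## 2 Related Works

**Rates for Random Features.** Monte Carlo rates hold when the target has a suitable integral representation [2, 3]. Ming and Yu prove spectral convergence for Fourier features in one dimension [4], using a sampling scale that grows with the width for general analytic targets. They treat several dimensions in [5]. Sharp Sobolev rates for sigmoidal and analytic activations appear in [6, 7], and estimates for analytic targets on the sphere in [8]. We fix both the distribution and the budget. To our knowledge, neither a criterion for convergence nor matching rates were known in this regime.

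**Limitations of Constrained Networks.** Li et al. [9] give lower bounds for hidden parameters confined to a bounded set. Attali [10] compares coefficient-constrained analytic networks with polynomials. Our obstruction applies to entire targets and to distributions of full support, and it has an exact threshold. Huster et al. [11] bound the variation of the slope of a ReLU network by the product of its layer norms. For a smooth target on a compact set, that bound is no obstruction once the budget is large. We adapt it to tanh and use it outside the computational domain.

**Quasi-analyticity.** Our integral has the form of the one in Levinson's log-log theorem [12]. Propagating smallness through shrinking strips is an idea of Beurling [13], and the cutoff in our upper bound is classical [14, §§1.3–1.4]. We also use ridge decompositions as in [15] and the Gram-matrix argument of [16].

## 3 Problem formulation

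Let $X\subset\mathbb R^d$ be compact and let $g\in C(X)$ be the solution. We call $g$ *analytic* if it extends real analytically to a neighbourhood of $X$. Write $\|\cdot\|_\infty$ for the supremum norm on $X$ and $\|f\|_{C^r}=\max_{|\alpha|\le r}\|\partial^\alpha f\|_\infty$. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ the maximum norm.

### 3.1 Extreme Learning Machines

Put $D=d+1$ and $\phi_v(x)=\tanh(w\cdot x+b)$ for $v=(w,b)\in\mathbb R^D$. Let $v_1,v_2,\dots$ have independent coordinates with a common density $p$ that is even and nonincreasing on $(0,\infty)$. Denote the law of $v_j$ by $\nu$ and its density by $p_D$. The ELM of width $m$ and its certificate are
$$f_\beta=\sum_{j=1}^m\beta_j\phi_{v_j},\qquad L(\beta)=|\beta|\,\|W\|,$$
where $W$ has rows $w_1,\dots,w_m$ and $\|W\|$ is its spectral norm. The activation, distribution and norms of the ELMs in [1] are not specified. Reading the norms as $\ell_\infty$ operator norms gives a special case of Section 6.

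The best error under the budget $\Lambda$ is
$$e_m(\Lambda)=\inf\{\|f_\beta-g\|_\infty: L(\beta)\le\Lambda\}.$$
A lower bound on $e_m(\Lambda)$ applies to every training algorithm and to every valid uniform error certificate within that budget.

We describe the distribution by
$$\sigma^2=\int t^2p(t)\,dt,\qquad T(t)=2\int_t^\infty p,\qquad Q(y)=\min\{t\ge1:T(t)\le e^{-y}\},$$
$$I(p)=\int_1^\infty\log\log\frac e{T(t)}\,\frac{dt}{t^2}.$$
Here $I(p)=\infty$ if $p$ has bounded support. By the strong law of large numbers,
$$\|W\|/\sqrt m\to\sigma\in(0,\infty]\quad\text{almost surely.}\tag{1}$$

### 3.2 Solutions with Infinite Bending

**Definition 1.** The function $g$ has *infinite bending* if there are a point $x_0$, a unit vector $\theta$, numbers $t_-<0<t_+\le\infty$ and a real analytic $\gamma$ on $[t_-,t_+)$ such that
$$x_0+t\theta\in X\ \text{ and }\ g(x_0+t\theta)=\gamma(t)\quad(t_-\le t\le0),\qquad \int_0^{t_+}|\gamma''|=\infty .$$

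The ray may leave $X$. Approximation is required only on $X$.

**Example 1.** In the Poisson, heat and wave problems of [1], take $x_0$ at the centre of the spatial cube, at time zero where applicable, and take $\theta$ along the first spatial axis. Then
$$\gamma(t)=c_0\cos\pi t,\qquad c_0\neq0,\quad t_-=-\tfrac12,\quad t_+=\infty.\tag{2}$$
These solutions are analytic and have infinite bending. So does $x^2$ on an interval.

## 4 A Log-Log Criterion for Compactness

**Theorem 1 (Log-log criterion).**

(a) *If $\sigma<\infty$ and $I(p)<\infty$, then every analytic $g$ has a deterministic budget $\Lambda_0$ such that $e_m(\Lambda_0)\to0$ almost surely.*

(b) *If $\sigma=\infty$ or $I(p)=\infty$, then for every $g$ with infinite bending and every $\Lambda>0$ there is a deterministic $\varepsilon>0$ such that $\liminf_m e_m(\Lambda)\ge\varepsilon$ almost surely.*

The lower bounds are proved in Appendix B and the upper bounds in Appendix C. Both directions depend on the same series. After discarding a fraction of order $e^{-y}$ of the neurons, the network is holomorphic in a strip of width about $1/Q(y)$. Accuracy can then be carried that distance beyond $X$, at the cost of a fixed fraction of the correct digits. The total distance available is of order $\sum_k1/Q(2^k)$, which diverges exactly when $I(p)=\infty$.

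In case (b), a sequence of ELMs with widths tending to infinity and vanishing Lipschitz penalty cannot converge to $g$. The soundness property of [1] can then hold for such sequences only vacuously, whatever the value of $L_{\max}$.

## 5 Error Estimates Under a Budget

**Theorem 2 (Two-sided rates).** *Assume $\sigma<\infty$ and $I(p)<\infty$. Put $R_m=\min\{Q(\frac{\log m}{3D}),\log m\}$.*

(a) *For analytic $g$ there are constants $B,c>0$ with the following property. Almost surely there are vectors $\beta^{(m)}\in\mathbb R^m$ such that, for each $r$ and all large $m$,*
$$\sqrt m\,|\beta^{(m)}|\le B,\qquad \|f_{\beta^{(m)}}-g\|_{C^r}\le\exp(-e^{cR_m}).$$

(b) *For $g$ with infinite bending and $\Lambda>0$ there is a constant $C$ such that, almost surely for all large $m$,*
$$e_m(\Lambda)\ge\exp(-e^{C\,Q(3\log m)}).$$

For Gaussian weights $Q(y)\asymp\sqrt y$, and for Laplace weights $Q(y)\asymp y$. For the solutions of Example 1 and any sufficiently large fixed budget, Theorems 1 and 2 give the following almost sure behaviour.

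| Weight distribution | Best error $e_m(\Lambda)$ |
|---|---|
| Uniform on a symmetric interval | positive floor |
| $T(t)=\exp(-e^{t/(\log t)^a})$ for large $t$ | tends to zero if and only if $a>1$ |
| Gaussian | $\exp(-\exp(\Theta(\sqrt{\log m})))$ |
| Laplace | $\exp(-m^{\Theta(1)})$ |
| Cauchy | positive floor |

The Gaussian error decays faster than every power of $m$ and more slowly than every $\exp(-m^c)$. The second statement survives a rapidly growing budget.

**Proposition 1 (Growing budgets).** *Let $p$ be Gaussian and let $g$ satisfy (2). If $\Lambda_m\ge e$ and $\log\log\Lambda_m=o(\sqrt{\log m})$, then $e_m(\Lambda_m)\ge\exp(-m^{o(1)})$ almost surely. This includes every polynomial budget.*

The upper bound also controls the coefficients found by regularized least squares. After scaling, the residual, boundary and initial evaluations of a linear problem of order $r$ with bounded coefficients are linear functionals with $|\mathcal D_if|\le\|f\|_{C^r}$. The values $\mathcal D_ig$ are the known data.

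**Corollary 1 (Stability of training).** *In the setting of Theorem 2(a), the following holds almost surely for all large $m$. For any such $\mathcal D_1,\dots,\mathcal D_N$ and any $\rho\ge\exp(-e^{cR_m})$, the minimizer $\hat\beta$ of*
$$\frac1N\sum_{i=1}^N|\mathcal D_if_\beta-\mathcal D_ig|^2+\rho^2m|\beta|^2$$
*has $L(\hat\beta)\le2\sigma\sqrt{1+B^2}$ and root mean square residual at most $\rho\sqrt{1+B^2}$.*

*Proof.* The objective at $\beta^{(m)}$ is at most $\rho^2(1+B^2)$. This bounds both terms at $\hat\beta$. Now use (1). ∎

For Gaussian weights, a superpolynomially small regularization thus keeps the certificate bounded, uniformly in the number and placement of collocation points.

## 6 Layerwise Certificates for Deep Networks

For a scalar network with $K\ge1$ hidden layers, put
$$f(x)=A_{K+1}\tanh(\cdots\tanh(A_1x+b_1)\cdots)+b_{K+1},\qquad L_\infty(f)=\prod_{k=1}^{K+1}\|A_k\|_{\infty\to\infty}.$$
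This is the bound that the composition rule in Appendix B of [1] gives for tanh. All parameters may now be trained.

**Theorem 3 (Depth-independent error floor).** *Suppose that tanh networks $f_n$ of arbitrary widths and depths satisfy $L_\infty(f_n)\le\Lambda$ and $\|f_n-g\|_\infty\to0$. Then the restriction of $g$ to any segment in $X$, parametrized by arc length, extends to a real analytic $\gamma$ on $\mathbb R$ with $\int_{\mathbb R}|\gamma''|\le2\Lambda$.*

*Consequently, if $g$ has infinite bending or is not analytic on some segment, then for every $\Lambda$,*
$$\inf\{\|f-g\|_\infty:L_\infty(f)\le\Lambda\}>0.$$

The proof is in Appendix D.

## 7 Conclusions

Whether a computable compactness certificate permits convergence depends on the certificate and on the initialization. For tanh ELMs, finite variance and a log-log integral decide the question, and Gaussian and uniform weights fall on opposite sides.

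The results concern computable bounds and not the least Lipschitz constant. The floors produced by the proofs can be far below machine precision. The constants inside $\Theta(\cdot)$ remain undetermined, as does the behaviour of unregularized least squares in the convergent case.

## A Preliminaries

We use the elementary bounds
$$|\tanh z|\le1\ \text{ if }|\operatorname{Im}z|\le\pi/4,\qquad|\tanh z|\le2\ \text{ if }|\operatorname{Re}z|\ge1.\tag{3}$$

**Lemma 1.** *For $A>1$ and $\kappa>0$, the series $\sum_{k\ge1}1/Q(\kappa A^k)$ converges if and only if $I(p)<\infty$.*

*Proof.* For $t\ge1$, we have $Q(y)\le t$ exactly when $y\le\log(1/T(t))$. The series therefore equals
$$\int_1^\infty\#\{k\ge1:\kappa A^k\le\log(1/T(t))\}\,\frac{dt}{t^2}.$$
The count differs from $\log\log(e/T(t))/\log A$ by a bounded amount, and both are infinite when $T(t)=0$. ∎

The two-constants theorem gives an absolute $\omega\in(0,1)$ such that, for $h$ holomorphic and bounded by $1$ on $|z-t|<2\delta$,
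$$|h|\le\varepsilon\text{ on }[t-\delta,t]\quad\Longrightarrow\quad|h|\le\varepsilon^\omega\text{ on }|z-t|\le\delta.\tag{4}$$
One may take $\omega$ to be the minimum over $|z|\le1$ of the harmonic measure of the slit $[-1,0]$ in $|z|<2$. Fix $A=2/\omega>2$.

**Lemma 2 (Propagation through shrinking strips).** *Let $t_-<0<t_*$, let $h:[t_-,t_*]\to\mathbb R$, and let $1\le k_0<K$ be integers. For $k_0<k\le K$, let $0<\delta_k\le|t_-|$. Let $h_k$ be holomorphic and bounded by $1$ on the complex $2\delta_k$-neighbourhood of $[0,t_*]$, with $|h-h_k|\le e^{-A^k}$ on $[-\delta_k,t_*]$.*

*If $\sum_k\delta_k\ge t_*$ and $|h|\le e^{-A^K}$ on $[t_-,0]$, then $|h|\le e^{-A^{k_0}}$ on $[0,t_*]$.*

*Proof.* Suppose $|h|\le e^{-A^k}$ on $[t_-,t]$, where $0\le t\le t_*$. Then $|h_k|\le2e^{-A^k}$ on $[t-\delta_k,t]$. By (4), $|h_k|\le2e^{-2A^{k-1}}$ on $[t,t+\delta_k]$. Hence
$$|h|\le3e^{-2A^{k-1}}\le e^{-A^{k-1}}\quad\text{on }[t_-,\min(t+\delta_k,t_*)].$$
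Apply this for $k=K,K-1,\dots,k_0+1$, starting from $t=0$. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Theorems 1(b) and 2(b)

If $\sigma=\infty$, then (1) gives $\|f_\beta\|_\infty\le\Lambda\sqrt m/\|W\|\to0$ uniformly over $L(\beta)\le\Lambda$. Thus $e_m(\Lambda)\to\|g\|_\infty>0$. Assume from now on that $\sigma<\infty$.

**A gap along the ray.** Let $L(\beta)\le\Lambda$ and $\varphi(t)=f_\beta(x_0+t\theta)$. Since $\int|\tanh''|=2$,
$$\int_{\mathbb R}|\varphi''|\le2\sum_j|\beta_j||w_j\cdot\theta|\le2\Lambda .$$
By infinite bending, there are $t_*\in(0,t_+)$ and $\psi\in C_c^\infty(0,t_*)$ with $|\psi|\le1$ and $\int\gamma''\psi\ge2\Lambda+1$. Then $\int(\gamma-\varphi)\psi''\ge1$, so
$$\sup_{[0,t_*]}|\varphi-\gamma|\ge\varepsilon_*:=1/\|\psi''\|_{L^1}.\tag{5}$$

Choose $0<\delta_*\le\min\{|t_-|,\pi/(8\sqrt d)\}$ so that $\gamma$ extends holomorphically to the $2\delta_*$-neighbourhood of $[0,t_*]$, with a bound $M_0\ge1$. By (1), almost surely for large $m$, every $\beta$ within the budget satisfies
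$$\sum_j|\beta_j|\le\sqrt m\,|\beta|\le B_1:=2\Lambda/\sigma .$$
Put $M=M_0+\sqrt d\,B_1$ and $h=(\varphi-\gamma)/M$. Fix $k_0\ge1$ with $Me^{-A^{k_0}}<\varepsilon_*$. By (5), the conclusion of Lemma 2 is false. Whenever we supply $h_k$ and $\delta_k$ as in that lemma with $\sum\delta_k\ge t_*$, we therefore obtain
$$\|f_\beta-g\|_\infty>e^{-A^K}.\tag{6}$$

**Theorem 1(b).** Let $I(p)=\infty$ and $\rho_k=Q(4A^k)$. The function
$$\Psi(w)=\sum_{k\ge1}e^{2A^k}\mathbf 1\{|w|_\infty>\rho_k\}$$
has mean at most $d\sum_ke^{-2A^k}<d$. By the strong law, almost surely $\sum_{j\le m}\Psi(w_j)\le dm$ for large $m$. Then, for all $k$ simultaneously,
$$\#\{j\le m:|w_j|_\infty>\rho_k\}\le dm\,e^{-2A^k}.$$

Let $\varphi_k$ be $\varphi$ with these neurons removed. Cauchy–Schwarz gives $|\varphi-\varphi_k|\le\sqrt d\,B_1e^{-A^k}$ on $\mathbb R$. With $\delta_k=\delta_*/\rho_k$, (3) shows that $\varphi_k$ is holomorphic and bounded by $B_1$ on $|\operatorname{Im}z|<2\delta_k$. So $h_k=(\varphi_k-\gamma)/M$ meets the requirements of Lemma 2.

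By Lemma 1, $\sum\delta_k=\infty$. Hence a deterministic $K$, independent of $m$ and $\beta$, satisfies $\sum_{k_0<k\le K}\delta_k\ge t_*$. Now (6) is the required floor.

**Theorem 2(b).** Let $R=Q(3\log m)$. The event $\max_{j\le m}|v_j|_\infty>R$ has probability at most $Dm^{-2}$, so almost surely it occurs for only finitely many $m$. Outside this event, take
$$h_k=h,\qquad \delta_k=\delta_*/R,\qquad K=k_0+\lceil t_*R/\delta_*\rceil .$$
Since $R\ge1$, (6) gives the claim. ∎

### B.2 Proof of Proposition 1

Suppose $\max_j|v_j|_\infty\le R$ and $\sum|\beta_j|\le B$, where $R\ge1$ and $B\ge e^2$. We show that
$$\varepsilon:=\|f_\beta-g\|_\infty\ge\exp\big(-(R\log B)^{CR}\big),\tag{7}$$
with $C$ depending only on $d,x_0,c_0$. We may assume $\varepsilon\le1$.

Along the line, each neuron has the form $\tanh(a(1+z)+b')$, where $|b'|\le R'=C_1R$ and $C_1\ge1$. Put
$$\kappa=\frac1{8R'},\qquad t_k=(1+\kappa)^k-1,\qquad\delta_k=\kappa(1+t_k)=t_{k+1}-t_k .$$
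Let $|z-t_k|<2\delta_k$. If $|a|(1+t_k)\le3R'$, the argument of tanh has imaginary part at most $3/4$ in modulus. Otherwise its real part has modulus at least $3R'(1-2\kappa)-R'\ge1$. By (3), $\varphi$ is holomorphic and bounded by $2B$ on each such disc.

Choose $C_2\ge1$, depending on $c_0$, with $|c_0|\sinh(\pi C_2\log B)\ge2B+1$. Let $n$ be the least index with $\delta_n\ge C_2\log B$. Then $n\le CR\log(R\log B)$ and $\delta_n\le2C_2\log B$.

On the discs with $k\le n$ we have $|\varphi-\gamma|\le M:=B^C$, while $|\varphi-\gamma|\ge1$ at $t_n+i\delta_n$. Each interval $[t_k-\delta_k,t_k]$ lies in $[-\frac12,t_k]$. Applying (4) to $(\varphi-\gamma)/M$ for $k=0,\dots,n$ gives $1/M\le\varepsilon^{\omega^{n+1}}$, which proves (7).

For Gaussian weights, almost surely we may eventually take $R=O(\sqrt{\log m})$ and $B=\max(e^2,2\Lambda_m/\sigma)$. Then $(R\log B)^{CR}=m^{o(1)}$. ∎

## C Proofs of the Upper Bounds

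### C.1 A Representation with Prescribed Slopes

Fix $0<\eta\le1$. Let $X_\eta$ be the open real $\eta$-neighbourhood of $X$, and let $U=\{z\in\mathbb C^d:\operatorname{dist}(z,X)<4\eta\}$. Let $\mathcal A$ be the space of bounded holomorphic functions on $U$ that are real at real points, with the supremum norm. An analytic $g$ belongs to $\mathcal A$ for small $\eta$.

Call a nondecreasing sequence $(\ell_k)_{k\ge1}$ *admissible* if $1\le\ell_k\le k^2$ and $\sum1/\ell_k\le4$.

**Lemma 3.** *There is $C_0=C_0(X,\eta)$ such that, for every admissible sequence and every $g\in\mathcal A$,*
$$g=\sum_{k\ge1}\int a_k(v)\phi_v\,dv\quad\text{on }X_\eta,$$
*where $a_k$ is real, is supported in $|v|_\infty\le C_0\ell_k$, and satisfies $|a_k|\le C_0e^{-2^k}\|g\|_{\mathcal A}$.*

*Proof.* Let $\|g\|_{\mathcal A}=1$. All constants below are independent of $g$ and of $(\ell_k)$.

*Step 1: a cutoff.* Fix a smooth probability density $\psi$ supported in the unit ball, and put $\kappa=\int|\nabla\psi|$ and $n_k=2^{k+3}$. Let $\psi_k$ be $\psi$ rescaled to a probability density of radius $\eta/(4n_k\ell_k)$. Convolve the indicator of $X_{2\eta}$ with $n_k$ copies of $\psi_k$ for every $k$.

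The radii sum to at most $\eta$. The resulting function $\chi$ therefore equals $1$ on $X_\eta$ and is supported in $\overline{X_{3\eta}}$. Placing one derivative on each of $j$ copies of $\psi_k$ gives
$$|\partial_\theta^j\chi|\le(4\kappa n_k\ell_k/\eta)^j\qquad(j\le n_k,\ |\theta|=1).$$
For the same $j$, Cauchy's estimate gives $|\partial^j_\theta g|\le(n_k/\eta)^j$ on the support of $\chi$. Put
$$F=\chi g,\qquad\lambda_k=e(4\kappa+1)\ell_k/\eta,\qquad\tau_k=n_k\lambda_k .$$
By Leibniz's rule, $|\partial_\theta^{n_k}F|\le(\tau_k/e)^{n_k}$. The same bound holds for $x_iF$ up to a constant. Integration by parts yields
$$|\hat F(\xi)|+|\nabla\hat F(\xi)|\le Ce^{-n_k}\qquad(|\xi|\ge\tau_k).\tag{8}$$
The left side is also bounded by $C$ for all $\xi$.

*Step 2: ridge functions.* Set $\tau_0=0$. For $k\ge1$, let $\zeta_k$ be the even piecewise linear function that equals $1$ at $\tau_{k-1}$ and $0$ at the other nodes $\tau_j$. These functions are $1$-Lipschitz and sum to $1$. Define
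$$h_{k,\theta}(\tau)=\tfrac12(2\pi)^{-d}\zeta_k(\tau)\hat F(\tau\theta)|\tau|^{d-1},\qquad H_{k,\theta}(t)=\int_{\mathbb R}h_{k,\theta}(\tau)e^{i\tau t}d\tau .$$
Fourier inversion gives
$$F(x)=\sum_k\int_{S^{d-1}}H_{k,\theta}(\theta\cdot x)\,d\theta .$$
The function $h_{k,\theta}$ is Lipschitz and supported in $|\tau|\le\tau_k$. For $k\ge3$ it vanishes on $|\tau|\le\tau_{k-2}$. Since $n_{k-2}=n_k/4$, (8) gives, for all $k$,
$$|h_{k,\theta}|+|h_{k,\theta}'|\le C\tau_k^de^{-n_k/4}.$$

*Step 3: deconvolution.* For $\lambda\in J_k=[16\lambda_k,32\lambda_k]$, define the real function
$$G_{k,\theta,\lambda}(s)=\frac{i\lambda}\pi\int h_{k,\theta}(\tau)\sinh\Big(\frac{\pi\tau}{2\lambda}\Big)e^{i\tau s}d\tau .$$
On the support of the integrand, $|\pi\tau/(2\lambda)|\le n_k/10$. Using Plancherel's theorem and $\tau_k\le Ck^22^k$, we get
$$\|G\|_{L^\infty(\mathbb R)}+\|sG\|_{L^2(\mathbb R)}\le C\tau_k^{d+2}e^{-3n_k/20}\le Ce^{-2^k}.\tag{9}$$
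In particular $G\in L^1$, and $\int G=0$ because $\sinh0=0$.

We claim that
$$H_{k,\theta}(t)=\int G_{k,\theta,\lambda}(s)\tanh(\lambda(t-s))\,ds.$$
The Fourier transform of $\lambda\operatorname{sech}^2(\lambda t)$ is $(\pi\tau/\lambda)/\sinh(\pi\tau/(2\lambda))$, so the two sides have the same derivative. Both tend to zero as $t\to\infty$, which proves the claim. Averaging in $\lambda$ gives, on $X_\eta$,
$$g(x)=\sum_k\frac1{|J_k|}\int_{S^{d-1}}\int_{J_k}\int_{\mathbb R}G_{k,\theta,\lambda}(s)\tanh(\lambda(\theta\cdot x-s))\,ds\,d\lambda\,d\theta.\tag{10}$$

*Step 4: removing large biases.* Take $S\ge1+\sup_U|z|$, and let $g_1$ be the part of (10) with $|s|>S$. By (3), its neurons are holomorphic and bounded by $2$ on $U$. By (9),
$$\int_{|s|>S}|G_{k,\theta,\lambda}|\le CS^{-1/2}e^{-2^k}.$$
Thus $g_1\in\mathcal A$, and $\|g_1\|_{\mathcal A}\le\frac12$ for a large $S=S(X,\eta)$.

In the remaining part, substitute $v=(\lambda\theta,-\lambda s)$, for which $dv=\lambda^d\,ds\,d\lambda\,d\theta$. The $k$th term acquires a density bounded by $Ce^{-2^k}$ and supported in $|v|_\infty\le32S\lambda_k$. Repeat the construction on $g_1$, then on its remainder, and so on. The remainders have norms at most $2^{-j}$, so summing the densities proves the lemma. ∎

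### C.2 Matching the Slopes to the Distribution

Assume $\sigma<\infty$ and $I(p)<\infty$. Then $p>0$ everywhere, $Q(y)\to\infty$, and $T(Q(y))=e^{-y}$ for large $y$.

Monotonicity and Chebyshev's inequality give $T(t)\le2sp(t)+\sigma^2/s^2$ for all $s,t>0$. Taking $s=\sigma\sqrt{2/T(t)}$ yields $p(t)\ge T(t)^{3/2}/(6\sigma)$. Hence, for large $y$,
$$p_D\ge c\,e^{-3Dy/2}\quad\text{a.e. on }|v|_\infty\le Q(y).\tag{11}$$

**Lemma 4.** *For analytic $g$ there are constants $B_0$ and $C_r$ such that, for every integer $K\ge1$, some $a$ supported in $|v|_\infty\le C_0K$ satisfies*
$$\int\frac{a^2}{p_D}\,dv\le B_0^2,\qquad\Big\|g-\int a(v)\phi_v\,dv\Big\|_{C^r}\le C_re^{-2^K}\quad\text{for all }r.$$

*Proof.* Put $\rho_k=Q(2^k/(2D))$. By Lemma 1 and dominated convergence, there is $N_0\ge1$ such that $\mu_k=\max(N_0,\rho_k/C_0)$ satisfies $\sum1/\mu_k\le1$. Define
$$\ell_k=\begin{cases}\min(k^2,\mu_k,K),&k\le K,\\ \min(k^2,\mu_k),&k>K.\end{cases}$$
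This sequence is nondecreasing and $\sum1/\ell_k\le\pi^2/6+2<4$, so Lemma 3 applies. Put $a=\sum_{k\le K}a_k$, which has the required support.

The support of $a_k$ has volume at most $Ck^{2D}$ and lies in $|v|_\infty\le\max(C_0N_0,\rho_k)$. By (11), $p_D\ge c\,e^{-(3/4)2^k}$ there. The finitely many small $k$ are absorbed into $c$, which does not depend on $K$. Therefore
$$\int a_k^2/p_D\le Ck^{2D}e^{-(5/4)2^k}.$$
The square roots of these bounds are summable, which gives $B_0$. The omitted terms have $C^r$ norm at most $C\sum_{k>K}k^{2(D+r)}e^{-2^k}\le C_re^{-2^K}$. ∎

### C.3 Proof of Theorems 2(a) and 1(a)

We use the matrix Chernoff inequality [17] in the following form. Let $Y_1,\dots,Y_m$ be independent positive semidefinite $N\times N$ matrices with mean $I$ and norm at most $\kappa$. Then the least eigenvalue of $\frac1m\sum Y_j$ is below $\frac12$ with probability at most $Ne^{-m/(8\kappa)}$.

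**A random quadrature rule.** Let $m$ be large. Apply Lemma 4 with $K=\lfloor R_m/C_0\rfloor$, so that $a$ is supported in $\Omega=[-R_m,R_m]^D$. By (11), $p_D\ge cm^{-1/2}$ on $\Omega$.

Put $n=\lfloor m^{1/(8D)}\rfloor$. Let $\mathcal P$ consist of the polynomials of degree less than $n$ in each variable, restricted to $\Omega$ and extended by zero. Expansion in Legendre polynomials gives
$$\sup|u|^2\le\frac{n^{2D}}{|\Omega|}\int_\Omega u^2\,dv\le Cm^{3/4}\int u^2d\nu\qquad(u\in\mathcal P).$$
An $L^2(\nu)$-orthonormal basis $(u_i)$ of $\mathcal P$ thus has $\sum_iu_i^2\le Cm^{3/4}$. Apply the Chernoff inequality to $Y_j=(u_i(v_j)u_{i'}(v_j))_{i,i'}$. Outside an event of probability at most $m^{1/8}e^{-cm^{1/4}}$,
$$\frac1m\sum_{j\le m}u(v_j)^2\ge\frac12\int u^2d\nu\qquad(u\in\mathcal P).\tag{12}$$
By Borel–Cantelli, (12) holds almost surely for all large $m$.

The left side of (12) then defines an inner product on $\mathcal P$. Let $u_*$ represent the functional $u\mapsto\int au\,dv$ in this inner product, and set $\beta_j=u_*(v_j)/m$. Then $\beta_j=0$ when $v_j\notin\Omega$, and
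$$\sum_j\beta_ju(v_j)=\int au\,dv\qquad(u\in\mathcal P).\tag{13}$$
Taking $u=u_*$ and using (12) gives
$$m|\beta|^2=\int au_*\,dv\le B_0\|u_*\|_{L^2(\nu)}\le\sqrt2B_0\sqrt m\,|\beta| .$$
Hence $\sqrt m|\beta|\le B:=\sqrt2B_0$. In particular, $\sum|\beta_j|+\int|a|\le2B$.

**The quadrature error.** Let $x\in X$ and $|\alpha|\le r$. There is $c_1=c_1(X)>0$ such that $v\mapsto\partial_x^\alpha\phi_v(x)$ is holomorphic and bounded by $C_rR_m^r$ when each coordinate lies within complex distance $c_1$ of $[-R_m,R_m]$. This region contains the product of the rescaled Bernstein ellipses with parameter $1+c_1/R_m$.

Truncating the Chebyshev series therefore approximates this function by an element of $\mathcal P$, uniformly on $\Omega$, with error at most
$$C_rR_m^{r+D}(1+c_1/R_m)^{-n}\le\exp(-m^{1/(9D)})$$
for large $m$. Here we used $R_m\le\log m$. By (13) and Lemma 4,
$$\|f_\beta-g\|_{C^r}\le C_re^{-2^K}+2B\exp(-m^{1/(9D)}).$$
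Since $R_m\to\infty$ and $R_m\le\log m$, this is eventually at most $\exp(-e^{cR_m})$ for any fixed $0<c<\min\{(\log2)/C_0,\,1/(9D)\}$. This proves Theorem 2(a). Theorem 1(a) follows from (1) with $\Lambda_0=2\sigma B$. ∎

## D Proof of Theorem 3

**Lemma 5.** *Let $f$ be a tanh network with $L_\infty(f)\le\Lambda$, and let $\varphi(t)=f(x_0+t\theta)$ with $|\theta|=1$. Then $\int_{\mathbb R}|\varphi''|\le2\Lambda$. If $\Delta=\sup_{\mathbb R}\varphi-\inf_{\mathbb R}\varphi>0$, then $\varphi$ is holomorphic on $|\operatorname{Im}z|<\Delta/(4\Lambda)$, and there*
$$|\operatorname{Im}\varphi(z)|\le\sqrt2\,\Lambda|\operatorname{Im}z| .$$

*Proof.* We may assume that $\varphi$ is nonconstant. Write
$$a_k=\|A_k\|_{\infty\to\infty}>0,\qquad\Pi_k=a_1\cdots a_k,\qquad\Pi_0=1,\qquad\Sigma^2=\sum_{k=1}^K\Pi_k^2 .$$

*Bending.* Along the line, each first-layer neuron $h$ has $\int|h''|\le2a_1$ and $h'(\pm\infty)=0$. The second property passes to all later layers. For such an $h$, put $S(y)=\tanh y\,|\tanh y|$, so that $S'=|\tanh''|$. Integration by parts gives
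$$\int|(\tanh h)''|\le\int\operatorname{sech}^2(h)|h''|+\int S'(h)h'^2=\int\operatorname{sech}^2(h)|h''|-\int S(h)h''\le\int|h''|,$$
because $\operatorname{sech}^2+|S|=1$. The $k$th affine map multiplies the largest such integral by at most $a_k$. This proves the first claim.

*Oscillation.* The function tanh maps an interval of length $2y$ to one of length at most $2\tanh y$. So neurons in layer $k$ have oscillation at most $2u_k$, where $u_1=1$ and $u_k=\tanh(a_ku_{k-1})$.

Consecutive nonzero Taylor coefficients of $\sinh^2y$ have ratio at most $\frac13$. Hence $(1-y^2/3)\sinh^2y\le y^2$, or equivalently $\coth^2y\ge y^{-2}+\frac23$. It follows that
$$\frac{\Pi_k^2}{u_k^2}\ge\frac{\Pi_{k-1}^2}{u_{k-1}^2}+\frac23\Pi_k^2\qquad(k\ge2).$$
Thus $\Pi_K^2/u_K^2\ge\frac23\Sigma^2$, and
$$\Delta\le2a_{K+1}u_K\le\sqrt6\,\Lambda/\Sigma.\tag{14}$$

*Continuation.* Let $0<y_0\le\Delta/(4\Lambda)$. By (14), $y_0^{-2}\ge2\Sigma^2$. Define $y_k=\tan(a_ky_{k-1})$. We claim that, for $0\le k\le K$,
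$$\frac{\Pi_k^2}{y_k^2}\ge y_0^{-2}-\sum_{j=1}^k\Pi_j^2\ge\frac1{2y_0^2}\ge\Sigma^2 .$$
The claim for $k-1$ gives $a_ky_{k-1}\le\Pi_k/\Sigma\le1<\pi/2$. The inequality $\cot^2y\ge y^{-2}-1$ then gives it for $k$.

Since $|\operatorname{Im}\tanh z|\le\tan|\operatorname{Im}z|$ for $|\operatorname{Im}z|<\pi/2$, the neurons of layer $k$ are holomorphic on $|\operatorname{Im}z|\le y_0$, with imaginary parts bounded by $y_k$. Finally, $|\operatorname{Im}\varphi|\le a_{K+1}y_K\le\sqrt2\Lambda y_0$. ∎

*Proof of Theorem 3.* If $g$ is constant on the segment, there is nothing to prove. Otherwise the restrictions $\varphi_n$ of $f_n$ to its line eventually have oscillation bounded below. By Lemma 5, they are holomorphic on a common strip with uniformly bounded imaginary parts. They converge on the segment, so the Borel–Carathéodory inequality makes them locally bounded on the strip.

By Montel's theorem, a subsequence converges locally uniformly to a holomorphic $\gamma$ that agrees with $g$ on the segment. Fatou's lemma gives $\int_{\mathbb R}|\gamma''|\le2\Lambda$. By uniqueness of analytic continuation, this excludes infinite bending, and the final assertion follows. ∎
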